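\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cc}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\abs}{\operatorname{abs}}
\newcommand{\mean}[1]{\big\langle #1\big\rangle_t}

\title{Abs-Smooth Frank-Wolfe Method: A Short Primal-Dual Proof by Averaging Secants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tadinada, Pokutta and Walther that the Abs-Smooth Frank-Wolfe method with an inexact oracle has a primal-dual gap of order $\cO(1/t)$ on convex objectives. The objective value at the current iterate is exactly a weighted mean of secant extrapolations, and the dual bound is the same mean with the piecewise linear model in place of the objective. Comparing the two term by term proves the theorem, without auxiliary lemmas or a recursion for the gap. The proof lowers the constant from $4+4\epsilon$ to $4+2\epsilon$, and an example shows that this is optimal. The same identity gives the results for heavy ball momentum and for convex piecewise linearizations.
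\end{abstract}

\section{Introduction}
The \emph{Frank-Wolfe algorithm} \cite{FW56}, or \emph{conditional gradient method} \cite{CG66}, handles constraints without projections by minimizing a simple model of the objective over the feasible set. We consider the problem
\begin{equation}\label{eq:p}
\min_{x\in C}\; f(x),
\end{equation}
where $C\subseteq\rr^n$ is nonempty, compact and convex, and $f$ is \emph{abs-smooth} \cite{Gr13}, that is, built from smooth functions and absolute values.

For smooth convex $f$ the model is linear and the rate $\cO(1/t)$ is classical, also with inexact oracles \cite{Ja13}. Kreimeier, Pokutta, Walther and Woodstock \cite{KPWW} introduced the \emph{Abs-Smooth Frank-Wolfe algorithm (ASFW)}, which uses a piecewise linear model. Tadinada, Pokutta and Walther \cite[Theorem~3.11]{TPW} then proved for convex abs-smooth $f$ that
\begin{equation}\label{eq:known}
f(x_{t+1})-f(x^*)\le G_t\le \frac{4\cc_f}{t+2}(1+\epsilon).
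\end{equation}
Here $G_t=f(x_{t+1})-L_t$ for a computable lower bound $L_t$, the constant $\cc_f$ measures curvature, and $\epsilon$ measures the inexactness of the oracle. Their proof follows the approximate duality gap technique \cite{ADGT,MaPo25}. It derives a dual bound from a generalized Frank-Wolfe gap, estimates the increment of a potential $A_tG_t$, cancels the model terms in that estimate, and applies a telescoping lemma.

In this paper we show that the gap need not be followed from one iteration to the next. The bound $L_t$ is by definition a weighted mean of extrapolated model values, less an error allowance. If one extrapolates $f$ itself instead of its model, the mean is exactly $f(x_{t+1})$. Both halves of~\eqref{eq:known} then follow by averaging a single chain of four inequalities, each of which is a hypothesis evaluated at one point. The resulting bound has $1+\epsilon/2$ in place of $1+\epsilon$, and we show that the averaged chain can hold with equality.

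The ingredients have close relatives in the smooth theory. Comparing function and model on a contracted copy of $C$ is the idea of the contracting-point methods of Nesterov \cite{Ne18} and of Doikov and Nesterov \cite{DN}. Our chain is a rescaled form of the comparison in \cite[Lemma~1 and Theorem~3]{DN}. There it bounds the primal gap for Taylor models by induction, while a computable certificate takes a second argument and a gradient condition on the oracle. A recent primal analysis along these lines is given in \cite{RT26}. Freund and Grigas \cite{FG} sum Frank-Wolfe bounds with weights of the kind used here, and Gutman and Pe\~na \cite[Theorem~2]{GP} obtain an exact averaged expression for a duality gap from subgradients and Fenchel conjugates. What we add is that the certificate of \cite{TPW} is the mean of an intermediate term of the primal comparison, so that it needs no argument of its own. None of these results is used in our proofs.

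Section~\ref{sec:abs} recalls the function class. Section~\ref{sec:alg} states the algorithm, proves the main theorem, and then treats the two variants from \cite{TPW}. Section~\ref{sec:ex} gives the example showing that the constant is optimal; the proof of the theorem does not depend on it.

\section{Abs-Smooth functions}\label{sec:abs}
We use the setting and notation of \cite{TPW}.

\begin{definition}[Abs-smooth functions]
For $d\ge1$, the class $\cc^d_{\abs}(\rr^n)$ consists of the functions $f\colon\rr^n\to\rr$ that can be evaluated as
\[
z_j=F_j(x,z_1,\dots,z_{j-1},|z_1|,\dots,|z_{j-1}|)\quad(j=1,\dots,s),\qquad f(x)=\varphi(x,z),
\]
with $F_1,\dots,F_s$ and $\varphi$ of class $\cc^d$.
\end{definition}

One such representation is fixed throughout. Given a point $x$, replace each $F_j$ and $\varphi$ by its first-order Taylor polynomial at the arguments that occur in the evaluation of $f(x)$, and keep the absolute values. The result is the \emph{piecewise linearization} $f_{PL,x}$ of \cite{Gr13}. Its increment $\Delta f(x;y-x)=f_{PL,x}(y)-f(x)$ is the \emph{abs-linearization}.

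\begin{definition}[Curvature bound]
A number $\cc_f\in[0,\infty)$ is a \emph{curvature bound} of $f$ on $C$ if
\begin{equation}\label{eq:curv}
\big|f(x+\alpha(v-x))-f(x)-\Delta f(x;\alpha(v-x))\big|\le\frac{\alpha^2}{2}\cc_f
\end{equation}
for all $x,v\in C$ and $\alpha\in(0,1]$. The least such number is the \emph{curvature constant}.
\end{definition}

As in \cite{TPW}, we assume that a curvature bound $\cc_f$ is given. One exists whenever the $F_j$ and $\varphi$ have locally Lipschitz derivatives \cite[Proposition~1]{Gr13}. Inequality~\eqref{eq:curv} is all that the convergence proofs use about abs-smoothness.

\section{The Abs-Smooth Frank-Wolfe algorithm and its analysis}\label{sec:alg}

\subsection{The algorithm}
The weights and step-sizes are
\[
a_t=2(t+1),\qquad A_t=\sum_{i=0}^t a_i=(t+1)(t+2),\qquad \alpha_t=\frac{a_t}{A_t}=\frac{2}{t+2},
\]
with $A_{-1}=0$. Starting from $x_0\in C$, the \emph{relaxed ASFW} algorithm picks for $t=0,1,\dots$ any $v_t\in C$ with
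\begin{equation}\label{eq:oracle}
\Delta f(x_t;\alpha_t(v_t-x_t))\le\min_{w\in C}\Delta f(x_t;\alpha_t(w-x_t))+\frac12\epsilon\alpha_t^2\cc_f,
\end{equation}
where $\epsilon\ge0$ is fixed, and sets
\begin{equation}\label{eq:update}
x_{t+1}=x_t+\alpha_t(v_t-x_t)\in C.
\end{equation}
The \emph{heavy ball ASFW} algorithm has the same update, but picks $v_t\in C$ to minimize $\sum_{i=0}^t a_i\,\Delta f(x_i;\alpha_i(v-x_i))/\alpha_i$ over $v\in C$ up to the additive error $\eta_t=\epsilon a_t\alpha_t\cc_f$.

\subsection{Convergence results}
We write $\mean{b_i}=\frac1{A_t}\sum_{i=0}^t a_ib_i$ for the weighted mean of numbers $b_0,\dots,b_t$, and $x^*$ for a solution of~\eqref{eq:p}. The next theorem contains \cite[Theorem~3.11]{TPW}, with the same hypotheses and the same $G_t$.

\begin{theorem}[Primal-dual convergence for relaxed ASFW]\label{thm:main}
Let $f\in\cc^d_{\abs}(\rr^n)$ be convex on $C$. For a run of relaxed ASFW, put $G_t=f(x_{t+1})-L_t$, where
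\[
L_t=\Big\langle f(x_i)+\frac{\Delta f(x_i;\alpha_i(v_i-x_i))}{\alpha_i}-\frac{\alpha_i}{2}\cc_f(1+\epsilon)\Big\rangle_t .
\]
Then for every $t\ge0$,
\[
f(x_{t+1})-f(x^*)\le G_t\le\frac{4\cc_f}{t+2}\Big(1+\frac\epsilon2\Big).
\]
\end{theorem}

\begin{proof}
Let $\rho_i=\alpha_i\cc_f/2$. For $v\in C$, extend to $v$ the secant of $f$ through $x_i$ and $x_i+\alpha_i(v-x_i)$, and do the same for the model:
\begin{align*}
q_i(v)&=f(x_i)+\frac{f(x_i+\alpha_i(v-x_i))-f(x_i)}{\alpha_i},\\
m_i(v)&=f(x_i)+\frac{\Delta f(x_i;\alpha_i(v-x_i))}{\alpha_i}.
\end{align*}
Since $a_i/\alpha_i=A_i$, we have $a_iq_i(v_i)=A_if(x_{i+1})-A_{i-1}f(x_i)$, and summing gives
\begin{equation}\label{eq:id}
\mean{q_i(v_i)}=f(x_{t+1}).
\end{equation}
The hypotheses, each divided by $\alpha_i$, say that
\begin{equation}\label{eq:chain}
\begin{aligned}
q_i(v_i)-(2+\epsilon)\rho_i
&\le m_i(v_i)-(1+\epsilon)\rho_i &&\text{(curvature \eqref{eq:curv} at $v_i$)}\\
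&\le m_i(x^*)-\rho_i &&\text{(oracle \eqref{eq:oracle})}\\
&\le q_i(x^*) &&\text{(curvature \eqref{eq:curv} at $x^*$)}\\
&\le f(x^*) &&\text{(convexity of $f$).}
\end{aligned}
\end{equation}
Taking the means of the first, second and last expressions yields
\begin{equation}\label{eq:sandwich}
f(x_{t+1})-(2+\epsilon)\mean{\rho_i}\le L_t\le f(x^*).
\end{equation}
This proves both claims, because $a_i\rho_i\le2\cc_f$ and hence $\mean{\rho_i}\le 2\cc_f/(t+2)$.
\end{proof}

We keep the notation $\rho_i$, $q_i$, $m_i$ from now on. The last three steps of~\eqref{eq:chain} prove the dual bound of \cite[Lemma~3.6]{TPW} directly, and identity~\eqref{eq:id} takes the place of the analysis of $A_tG_t-A_{t-1}G_{t-1}$. The constant improves because the oracle error enters once, whereas the estimate in \cite{TPW} charges it twice.

\begin{remark}
Identity~\eqref{eq:id} uses only the update~\eqref{eq:update}. For arbitrary points $v_i\in C$, and without convexity, it gives
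\[
G_t=\mean{q_i(v_i)-m_i(v_i)+(1+\epsilon)\rho_i},
\]
so that $\epsilon\mean{\rho_i}\le G_t\le(2+\epsilon)\mean{\rho_i}$ by~\eqref{eq:curv}. Thus $G_t$ tends to zero whatever the inner solver returns. Convexity and~\eqref{eq:oracle} serve only to ensure $L_t\le f(x^*)$. In particular, a small $G_t$ does not by itself certify a run whose inner solves were truncated without control of their accuracy.
\end{remark}

The two other convergence results of \cite{TPW} follow from the same identity. For the heavy ball variant \cite[Corollary~3.12]{TPW}, the oracle step in~\eqref{eq:chain} is replaced by the ``be the leader'' argument from online learning \cite{KV05}.

\begin{corollary}[Primal-dual convergence for heavy ball ASFW]
Let $f\in\cc^d_{\abs}(\rr^n)$ be convex on $C$. For a run of heavy ball ASFW, put $L_t^{HB}=\mean{m_i(v_t)-\rho_i}-\eta_t/A_t$. Then for every $t\ge0$,
\[
f(x_{t+1})-f(x^*)\le f(x_{t+1})-L_t^{HB}\le\frac{4\cc_f}{t+2}(1+\epsilon).
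\]
\end{corollary}

\begin{proof}
The point $v_k$ minimizes $M_k=\sum_{i=0}^k a_im_i$ on $C$ up to $\eta_k=2\epsilon a_k\rho_k$. With the last two steps of~\eqref{eq:chain}, this gives $L_t^{HB}\le\mean{m_i(x^*)-\rho_i}\le f(x^*)$. It also gives
\[
\sum_{i=0}^t a_im_i(v_i)=M_t(v_t)+\sum_{k=0}^{t-1}\big(M_k(v_k)-M_k(v_{k+1})\big)\le M_t(v_t)+\sum_{k=0}^{t-1}\eta_k .
\]
Together with $m_i(v_i)\ge q_i(v_i)-\rho_i$ and~\eqref{eq:id}, we obtain
\[
L_t^{HB}\ge\mean{m_i(v_i)-(1+2\epsilon)\rho_i}\ge f(x_{t+1})-(2+2\epsilon)\mean{\rho_i}.
\]
Now use $\mean{\rho_i}\le2\cc_f/(t+2)$.
\end{proof}

If only the models are convex, it is the end of the chain that changes. This gives \cite[Corollary~3.13]{TPW} with $1+\epsilon$ in place of $1+2\epsilon$.

\begin{corollary}[Primal-dual bound for convex piecewise linearizations]
Let $f\in\cc^d_{\abs}(\rr^n)$ be such that $f_{PL,x}$ is convex on $C$ for every $x\in C$. For a run of relaxed ASFW, put $L_t^{PL}=\mean{m_i(v_i)-\epsilon\rho_i}-\cc_f/2$. Then for every $t\ge0$,
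\[
f(x_{t+1})-f(x^*)\le f(x_{t+1})-L_t^{PL}\le\frac{\cc_f}{2}+\frac{2\cc_f}{t+2}(1+\epsilon).
\]
\end{corollary}

\begin{proof}
Apply in turn~\eqref{eq:curv}, \eqref{eq:oracle}, the convexity of $f_{PL,x_i}$, and~\eqref{eq:curv} with $\alpha=1$:
\[
q_i(v_i)-(1+\epsilon)\rho_i\le m_i(v_i)-\epsilon\rho_i\le m_i(x^*)\le f_{PL,x_i}(x^*)\le f(x^*)+\frac{\cc_f}{2}.
\]
Take means, and use~\eqref{eq:id} and $\mean{\rho_i}\le2\cc_f/(t+2)$.
\end{proof}

\section{A worst-case example}\label{sec:ex}
For smooth convex $f$ the linear model lies below $f$, which saves one use of~\eqref{eq:curv} and gives the constant $2+2\epsilon$ of \cite{Ja13}. For abs-smooth $f$ no such saving is possible.

\begin{proposition}[Sharpness]
For every integer $T\ge0$ and every $\epsilon\ge0$ there are a simplex $C\subset\rr^{T+3}$, a convex abs-smooth function $f$ with curvature constant $\cc_f=2$, and a run of relaxed ASFW such that both inequalities in~\eqref{eq:sandwich} are equalities for $0\le t\le T$. For these $t$,
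\[
f(x_{t+1})-f(x^*)=G_t=\frac{4\cc_f}{t+2}\Big(1+\frac\epsilon2\Big)\cdot\frac{1}{t+1}\sum_{i=0}^t\frac{i+1}{i+2}.
\]
\end{proposition}

The last factor tends to $1$, so the constant in Theorem~\ref{thm:main} cannot be lowered uniformly in the dimension, even for the primal gap.

\begin{proof}
As observed in \cite{TPW}, a representation of the zero function can have a nonzero model. We use $N(r)=\frac12(|r^2|-r^2)=0$, evaluated through $z_1=r^2$ and $z_2=\frac12(|z_1|-z_1)$. Linearizing at $r_0$ replaces $r^2$ by $r^2-(r-r_0)^2$. With $b_+=\max(b,0)$, the model of $N$ at $r_0$ is therefore
\[
P(r_0,r)=\big((r-r_0)^2-r^2\big)_+\in\big[0,(r-r_0)^2\big].
\]

\emph{The instance.} Let $C$ be the standard simplex with vertices $e_{-1},\dots,e_{T+1}$ and coordinate functions $p_{-1},\dots,p_{T+1}$. With $\alpha_{-1}=2$, put
\[
u_i=\sum_{j>i}p_j,\qquad \ell=(2+\epsilon)\sum_{j=-1}^{T}\alpha_jp_j .
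\]
Let $x_0=e_{-1}$ and $v_i=e_i$ for $0\le i\le T$, and define $x_1,\dots,x_{T+1}$ by~\eqref{eq:update}. The last nonzero coordinate of $x_i$ has index $i-1$. Hence $p_i(x_i)=u_i(x_i)=0$, and the $x_i$ are distinct. Choose $\cc^\infty$ functions $\chi_0,\dots,\chi_T\colon\rr^{T+3}\to[0,1]$ with disjoint supports and $\chi_i(x_i)=1$, and let
\[
f(x)=\ell(x)+\sum_{i=0}^T\chi_i(x)\Big[N\big(u_i(x)-\alpha_i\big)-N\big(p_i(x)-\alpha_i\big)\Big].
\]
Each copy of $N$ is evaluated as above, and the outer sum is formed in $\varphi$. As a function, $f=\ell$ is linear, with minimum $0$ on $C$ at $x^*=e_{T+1}$.

\emph{The curvature.} The brackets vanish, so the derivatives of the $\chi_i$ do not enter the model, and
\begin{multline*}
f_{PL,x}(y)=\ell(y)+\sum_{i=0}^T\chi_i(x)\Big[P\big(u_i(x)-\alpha_i,\,u_i(y)-\alpha_i\big)\\
-P\big(p_i(x)-\alpha_i,\,p_i(y)-\alpha_i\big)\Big].
\end{multline*}
The linear functions $u_i$ and $p_i$ map $C$ into $[0,1]$. For $y=x+\alpha(v-x)$ with $x,v\in C$, each value of $P$ above thus lies in $[0,\alpha^2]$. So $|f(y)-f_{PL,x}(y)|\le\alpha^2$, and we may take $\cc_f=2$ and $\rho_i=\alpha_i$. Setting $x=x_i$ and $\alpha=\alpha_i$ gives $q_i=\ell$ and
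\[
m_i(v)=\ell(v)+\alpha_i\Big[\big(2u_i(v)-1\big)_+-\big(2p_i(v)-1\big)_+\Big].
\]
In particular $q_i(e_i)-m_i(e_i)=\alpha_i$, so no smaller curvature bound is valid.

\emph{The run.} For $v\in C$ we have $p_i(v)\le1-u_i(v)$, so the last bracket is at least $2u_i(v)-1$. As the $\alpha_j$ decrease, also $\ell(v)\ge2\alpha_i(1-u_i(v))$. Hence $m_i\ge\alpha_i$ on $C$. Since $m_i(e_i)=\alpha_i+\epsilon\rho_i$, the choice $v_i=e_i$ satisfies~\eqref{eq:oracle}. Finally, $q_i(v_i)=(2+\epsilon)\rho_i$ and $f(x^*)=0$, so both ends of~\eqref{eq:chain} are zero. Thus~\eqref{eq:sandwich} holds with equality, and $a_i\rho_i=2\cc_f\frac{i+1}{i+2}$ gives the stated formula.
\end{proof}

\section{Summary and outlook}
The primal-dual rate of relaxed ASFW follows from the identity $f(x_{t+1})=\mean{q_i(v_i)}$ and the mean of the chain~\eqref{eq:chain}. This argument gives the exact worst case of the method over all dimensions, and small changes to the chain cover heavy ball momentum and convex piecewise linearizations.

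Our example uses a deliberately poor representation, adversarial oracle answers, and a dimension that grows with the horizon. It does not settle the best constant in a fixed dimension or for the heavy ball variant. The faster primal convergence observed on some test problems in \cite{TPW} must rest on more than convexity and a curvature bound. By~\eqref{eq:id}, explaining it amounts to finding better estimates for the secant values $q_i(v_i)$.

\begin{thebibliography}{99}

\bibitem{ADGT}
J.~Diakonikolas and L.~Orecchia.
The approximate duality gap technique: A unified theory of first-order methods.
\emph{SIAM J. Optim.} 29 (2019), 660--689.

\bibitem{DN}
N.~Doikov and Yu.~Nesterov.
Affine-invariant contracting-point methods for convex optimization.
arXiv:2009.08894, 2020.

\bibitem{FW56}
M.~Frank and P.~Wolfe.
An algorithm for quadratic programming.
\emph{Naval Res. Logist. Quart.} 3 (1956), 95--110.

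\bibitem{FG}
R.~M.~Freund and P.~Grigas.
New analysis and results for the Frank-Wolfe method.
\emph{Math. Program.} 155 (2016), 199--230.

\bibitem{Gr13}
A.~Griewank.
On stable piecewise linearization and generalized algorithmic differentiation.
\emph{Optim. Methods Softw.} 28 (2013), 1139--1178.

\bibitem{GP}
D.~H.~Gutman and J.~F.~Pe\~na.
Perturbed Fenchel duality and first-order methods.
arXiv:1812.10198, version of 2020.

\bibitem{Ja13}
M.~Jaggi.
Revisiting Frank-Wolfe: Projection-free sparse convex optimization.
In \emph{Proceedings of ICML}, 2013, 427--435.

\bibitem{KV05}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{J. Comput. System Sci.} 71 (2005), 291--307.

\bibitem{KPWW}
T.~Kreimeier, S.~Pokutta, A.~Walther and Z.~Woodstock.
On a Frank-Wolfe approach for abs-smooth functions.
arXiv:2303.09881, 2023.

\bibitem{CG66}
E.~S.~Levitin and B.~T.~Polyak.
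Constrained minimization methods.
\emph{USSR Comput. Math. Math. Phys.} 6 (1966), no.~5, 1--50.

\bibitem{MaPo25}
D.~Mart\'inez-Rubio and S.~Pokutta.
Beyond short steps in Frank-Wolfe algorithms.
arXiv:2501.18773, 2025.

\bibitem{Ne18}
Yu.~Nesterov.
Complexity bounds for primal-dual methods minimizing the model of objective function.
\emph{Math. Program.} 171 (2018), 311--330.

\bibitem{RT26}
P.~Richt\'arik and Z.~Tovmasyan.
Frank-Wolfe is approximate broximal gradient descent.
arXiv:2611.02942, 2026.

\bibitem{TPW}
S.~H.~Tadinada, S.~Pokutta and A.~Walther.
Abs-Smooth Frank-Wolfe method: Primal-dual analysis, heavy ball momentum, and inexact oracles.
arXiv:2605.19828, 2026.

\end{thebibliography}

\end{document}
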